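# On the best Hölder exponent of the solution map in polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable regular polynomial optimization problem whose constraint set is convex and given by polynomials, and whose objective is not constant on that set. Its solution map is known to be locally upper-Hölder stable under perturbations of the objective. We determine how far the exponent can be improved. If $\alpha$ is the growth exponent of the objective at the solution set and $1/\kappa$ is the best Hölder exponent, then $\max\{0,\alpha-2\}\le\kappa\le\alpha-1$. As the problem varies, every rational pair in this strip occurs. We also find exactly which pairs occur on polyhedra and which occur without constraints, the dimension and the degree being free. The best exponent never lies in $(1,\infty)$ on a polyhedron, and never in $(1/2,1)\cup(1,\infty)$ on a set with smooth algebraic boundary. Upper-Lipschitz stability always forces $\alpha\le3$. It is equivalent to quadratic growth for unconstrained problems, but not for problems on a disc.

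## 1 Introduction

The subject of this paper is the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in K,$$
in which $f$ is a real polynomial of degree $d\ge2$ and $K\subset\mathbb R^n$ is a nonempty convex set defined by finitely many polynomial equations and non-strict inequalities. Following Hieu [9], we write $\mathrm{OP}(K,f)$ for the problem and $\mathrm{Sol}(K,f)$ for its solution set. The problem is *regular* when $\mathrm{Sol}(K_\infty,f_d)$ is bounded, where $K_\infty$ is the asymptotic cone of $K$ and $f_d$ is the leading form of $f$. This is automatic for compact $K$.

By [9, Theorem 4.1], if the problem is regular and $S=\mathrm{Sol}(K,f)$ is nonempty, then there are $\ell,H>0$ such that
$$\mathrm{Sol}(K,g)\subset S+\ell\|g-f\|^H\,\mathbb B\tag{1.1}$$
for all polynomials $g$ of degree at most $d$ close to $f$. Here $\mathbb B$ is the closed unit ball. We ask how large $H$ can be, and we write the best value as $1/\kappa$.

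The proof in [9] rests on an error bound of Li, Mordukhovich and Pham [14]. Explicit exponents are due to Lee and Pham [13] for compact constraint sets and, with applications to ball-constrained least squares, to Wang and Hu [18]. Let $\alpha$ be the least number such that $f-\min_Kf$ dominates a multiple of $\mathrm{dist}(\cdot,S)^\alpha$ on $K$ near $S$. An error bound near $S$ yields $H=1/\alpha$ (see Klatte [10]), and a classical Lipschitz estimate raises this to $1/(\alpha-1)$ (see Bonnans and Shapiro [3, Section 4.4]).

Converse results, in which stability of critical points or of minimizers gives back the matching growth, are known for convex problems and for isolated minimizers [1, 5, 12, 15]. They correspond to the equality $\kappa=\alpha-1$. The problems in [9] may be nonconvex and may have singular solution sets, and then the equality can fail. The present paper shows that $\kappa\ge\alpha-2$ always holds. Hence $(\alpha,\kappa)$ lies in the strip
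$$\Sigma=\{(\alpha,\kappa)\in\mathbb Q^2:\ \max\{0,\alpha-2\}\le\kappa\le\alpha-1\}.$$

Our main results say which points of $\Sigma$ occur when the dimension and the degree are allowed to vary. Seven variables suffice for all the examples.

| Constraint sets | Pairs of $\Sigma$ that occur | Best exponents $1/\kappa$ |
|---|---|---|
| convex, given by polynomials | all | all positive rationals, and $\infty$ |
| polyhedra | $(1,0)$, $(2,0)$, and all with $\kappa\ge1$ | the rationals in $(0,1]$, and $\infty$ |
| $\mathbb R^n$ | $(2,1)$, and all with $\alpha\ge4$ | the rationals in $(0,1/2]$, and $1$ |

For convex sets with smooth algebraic boundary we determine all the best exponents, though not all the pairs. They are $\infty$, $1$ and the rationals in $(0,1/2]$.

Without constraints, quadratic growth is known to characterize Morse–Bott minima [7, 16], and our treatment of interior solutions is the usual splitting argument. To our knowledge, the bound $\kappa\ge\alpha-2$, the gaps for constrained problems and the three classifications are new.

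Section 2 introduces the two exponents and some tools. Section 3 confines the exponents to $\Sigma$. Section 4 establishes the gaps, and Section 5 contains the constructions.

## 2 Preliminaries

The space $\mathbb R_d[x]$ of polynomials of degree at most $d$ carries the Euclidean norm of the coefficients. We call $\mathrm{OP}(K,f)$ *admissible* if $K$ and $f$ are as in the introduction, the problem is regular, and $\emptyset\ne S\ne K$. **All problems $\mathrm{OP}(K,f)$ below are admissible**, and are normalized by $\min_Kf=0$.

We put $\delta(x)=\mathrm{dist}(x,S)$. For a perturbation $g\in\mathbb R_d[x]$ we put $\varepsilon=\|g-f\|$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the points and perturbations involved, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**Remark 2.1.** Regularity and solvability make $f_d$ positive on $K_\infty\setminus\{0\}$ [9, Section 3.1]. So $g(x)\gtrsim\|x\|^d$ for large $x\in K$, uniformly for small $\varepsilon$. Hence the sets $\mathrm{Sol}(K,g)$ are nonempty and lie in one fixed ball. If $z\in\mathrm{Sol}(K,g)$ and $p\in S$ is nearest to $z$, then $g(z)\le g(p)$ gives
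$$f(z)\le(g-f)(p)-(g-f)(z)\lesssim\varepsilon\,\delta(z).\tag{2.1}$$
In particular, $\delta(z)\to0$ as $\varepsilon\to0$.

For small $r>0$, consider the semi-algebraic functions
$$m(r)=\min\{f(x):x\in K,\ \delta(x)=r\},\qquad \omega(r)=\sup\{\delta(z):z\in\mathrm{Sol}(K,g),\ \|g-f\|\le r\}.$$
We have $0<m(r)\lesssim r$ and $\omega(r)\to0$. Near $0^+$, a nonnegative semi-algebraic function either vanishes identically or is comparable to a rational power [8, Lemma 1.7]. This justifies the following definition; for $\alpha$, compare [2].

**Definition 2.1.** The *growth exponent* $\alpha\ge1$ is the rational number with $m(r)\asymp r^\alpha$. The *stability order* $\kappa$ is $0$ if $\omega$ vanishes near $0$. Otherwise it is the positive rational number with $\omega(r)\asymp r^{1/\kappa}$.

Thus $\alpha$ is the least exponent with $f\gtrsim\delta^\alpha$ on bounded subsets of $K$. Likewise, $\kappa$ is the least nonnegative exponent such that
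$$\delta(z)^\kappa\lesssim\varepsilon\quad\text{for all small }\varepsilon\text{ and all }z\in\mathrm{Sol}(K,g)\setminus S.\tag{2.2}$$
The inclusion (1.1) holds with some $\ell$ if and only if $H\kappa\le1$.

We use three standard facts on real analytic germs [7, 17].

- *Splitting lemma.* Let $\chi(x,y)$ be analytic near $0$, with $\chi(0)=0$, $\nabla_x\chi(0)=0$ and $\nabla_x^2\chi(0)$ positive semidefinite of rank $k$. An analytic change of coordinates $(x,y)\mapsto(\xi,\eta,y)$ with $\xi\in\mathbb R^k$ gives $\chi=\|\xi\|^2+\varphi(\eta,y)$, where $\nabla_\eta\varphi(0)=0$ and $\nabla_\eta^2\varphi(0)=0$. Any group of variables may be absent.
- *Weierstrass preparation.* If $y$ is scalar and $\varphi(0,y)$ has finite order $k$ at $0$, then $\varphi$ is a unit times a monic polynomial of degree $k$ in $y$. The lower coefficients are analytic in $\eta$ and vanish at $0$.
- The ring of analytic germs is a unique factorization domain, and so it is integrally closed.

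**Remark 2.2.** Suppose that an analytic germ $\chi$ satisfies $\mathrm{dist}(he,\chi^{-1}(0))=o(h)$ as $h\downarrow0$, for all $e$ in a nonempty open set. Then $\chi\equiv0$. Otherwise its lowest-order form would be nonzero and would vanish on that open set.

**Lemma 2.1.** Let $a,b$ be nonzero vectors, $\lambda=\|a\|/(\|a\|+\|b\|)$, $z'=(a/\lambda,0)$ and $z''=(0,b/(1-\lambda))$. If $P$ is $C^2$ and $\|\nabla^2P\|\le L$ on $[z',z'']$, then
$$\lambda P(z')+(1-\lambda)P(z'')\le P(a,b)+L\|a\|\|b\|.$$

*Proof.* We have $(a,b)=\lambda z'+(1-\lambda)z''$ and $\|z'\|=\|z''\|=\|a\|+\|b\|$. The claim follows from the concavity of $P-\frac L2\|\cdot\|^2$ on the segment. ∎

**Lemma 2.2.** Let $\mathrm{OP}(K_i,f_i)$, $i=1,2$, have compact constraint sets and exponents $(\alpha_i,\kappa_i)$. The problem of minimizing $f_1(x_1)+f_2(x_2)$ on $K_1\times K_2$ has exponents $(\max_i\alpha_i,\max_i\kappa_i)$.

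*Proof.* The solution set is $S_1\times S_2$, so $\delta^2=\delta_1^2+\delta_2^2$ and the claim on $\alpha$ is clear. Perturbing one summand only gives $\kappa\ge\max_i\kappa_i$.

Conversely, let $z=(z_1,z_2)$ minimize $g=f_1+f_2+P$. Then $z_1$ minimizes $f_1+P(\cdot,z_2)$ on $K_1$. For a suitable constant $C$, the function
$$f_1(x)+P(z)+\langle\nabla_{x_1}P(z),x-z_1\rangle+C\varepsilon\|x-z_1\|^2$$
majorizes $f_1+P(\cdot,z_2)$ on $K_1$ and agrees with it at $z_1$. So $z_1$ minimizes this function too. It is a quadratic perturbation of $f_1$ of size $O(\varepsilon)$, and therefore (2.2) applies to $z_1$. The same holds for $z_2$. ∎

## 3 Two bounds for the Hölder exponent

The following lemma says that stability forces $f$ to be large inside every ball that misses $S$. We perturb by a squared distance, as in the Borwein–Preiss principle [4].

**Lemma 3.1.** For $o$ in a bounded subset of $\mathbb R^n$ and $z\in K$ with $\|z-o\|<\delta(o)$, one has
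$$f(z)\gtrsim\delta(o)\,\big(\delta(o)-\|z-o\|\big)^{\kappa+1}.\tag{3.1}$$

*Proof.* Put $R=\delta(o)$, $h=R-\|z-o\|\in(0,R]$ and $\tau=2f(z)/(Rh)>0$. We must show $\tau\gtrsim h^\kappa$. As $h$ is bounded, we may assume that $\tau$ is small. Let $x$ minimize $f+\tau\|\cdot-o\|^2$ on $K$. Comparison with $z$ gives
$$\|x-o\|^2\le\tfrac12Rh+(R-h)^2\le R^2-\tfrac12Rh\le(R-h/4)^2.$$
Hence $\delta(x)\ge h/4$, and (2.2) yields $h^\kappa\lesssim\tau$. ∎

**Theorem 3.1.** The exponents of every admissible problem satisfy $(\alpha,\kappa)\in\Sigma$. In particular, if $\alpha>2$, then (1.1) fails for every $H>1/(\alpha-2)$.

*Proof.* By (2.1), every $z\in\mathrm{Sol}(K,g)\setminus S$ satisfies $\delta(z)^{\alpha-1}\lesssim\varepsilon$. This is the classical bound $\kappa\le\alpha-1$. Taking $o=z$ in (3.1) gives $f\gtrsim\delta^{\kappa+2}$, so $\alpha\le\kappa+2$. ∎

**Corollary 3.1.** If $S$ has positive reach, then $\kappa=\alpha-1$. This applies when $S$ is finite, convex, or a $C^2$ submanifold.

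*Proof.* Fix $R>0$ smaller than the reach. For $z\in K$ with $0<\delta(z)<R$, let $p\in S$ be its nearest point, and put $o=p+R(z-p)/\delta(z)$. Then $\delta(o)=R$ by [6, Theorem 4.8], and (3.1) reads $f(z)\gtrsim\delta(z)^{\kappa+1}$. ∎

**Corollary 3.2.** Let $p\in S$, and let $\psi$ be a $C^2$ function near $p$ with $\psi(p)=0$ and $\psi\le0$ on $S$ near $p$. Let $\gamma(h)$, $h\ge0$, be a $C^1$ curve in $K$ with $\gamma(0)=p$ and $(\psi\circ\gamma)'(0)>0$. If $f(\gamma(h))=O(h^k)$, then $\kappa\ge k-1$.

*Proof.* By Taylor's formula and the compactness of $S$, there is $L>0$ with $\langle\nabla\psi(p),x-p\rangle\le L\|x-p\|^2$ on $S$. So $o=p+\nabla\psi(p)/(2L)$ satisfies $\delta(o)=\|p-o\|$. Moreover, $\delta(o)-\|\gamma(h)-o\|\gtrsim h$ for small $h$. Now (3.1) gives $h^k\gtrsim h^{\kappa+1}$. ∎

**Example 3.1.** For $k\ge2$, the polynomial $x_1^{2k}+\sum_{i=2}^n(x_{i-1}-x_i^k)^2$ of [11] is regular on $\mathbb R^n$, with $S=\{0\}$. The curve $x_i=t^{k^{n-i}}$ shows that $\alpha\ge2k^n$. By Corollary 3.1, (1.1) requires $H\le1/(2k^n-1)$.

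**Remark 3.1.** The bound $\kappa\ge\alpha-2$ has no analogue for linear perturbations. On the triangle
$$\Delta=\{x\in\mathbb R^2:x\ge0,\ x_1+x_2\le1\},$$
the polynomial $(x_1x_2)^k$ has $\alpha=2k$. Since $\Delta$ is the convex hull of $S$, no linear perturbation has a solution outside $S$.

## 4 Gaps in the range of the exponents

We now show that parts of $\Sigma$ are excluded when the boundary of $K$ is piecewise linear or smooth.

### 4.1 A gap for polyhedral constraint sets

**Theorem 4.1.** If $K$ is a polyhedron and $\kappa<1$, then $(\alpha,\kappa)$ is $(1,0)$ or $(2,0)$.

*Proof.* Corollary 3.2 with $k=2$ gives the following statement.

$(*)$ Let $p\in S$, and let $e$ be a feasible direction at $p$ with $\langle\nabla f(p),e\rangle=0$. If $\psi$ is $C^2$, $\psi(p)=0$ and $\psi\le0$ on $S$ near $p$, then $\langle\nabla\psi(p),e\rangle\le0$.

*Step 1: $S$ is a union of faces.* Let $p\in S$ lie in the relative interior of a face $F$, and suppose that $F\not\subset S$. As $f$ is a polynomial, there are points $o\in F\setminus S$ arbitrarily close to $p$. Let $p'\in S$ be nearest to $o$.

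If $o$ is close enough to $p$, every constraint active at $p'$ is active at $p$, hence at $o$. So both directions $\pm(o-p')$ are feasible at $p'$, and $\langle\nabla f(p'),o-p'\rangle=0$. This contradicts $(*)$ at $p'$ for $\psi(x)=\|p'-o\|^2-\|x-o\|^2$.

*Step 2: $\kappa=0$.* Otherwise there are $g^k\to f$ and $z^k\in\mathrm{Sol}(K,g^k)\setminus S$. We may assume that all $z^k$ lie in the relative interior of one face $F\not\subset S$ and, after a translation, that $z^k\to0\in S$. The first- and second-order optimality conditions on $F$ pass to the limit. Thus $\nabla f(0)$ is orthogonal to $\mathrm{span}\,F$, and the quadratic form $Q$ of $\nabla^2f(0)$ is positive semidefinite on $\mathrm{span}\,F$.

Near $0$, the sets $K,F,S$ coincide with cones $K',F',S'$. The cone $S'$ is a union of faces of $K'$, so it contains the lineality space $W$ of $K'$. The cone $F'$ is generated by $W$ and finitely many vectors $e\notin W$ for which $W+\mathbb R_+e$ is a face of $K'$.

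Suppose that such a generator $e$ is not in $S'$. Then the face $W+\mathbb R_+e$ meets $S'$ only in $W$, so $e$ is not in the polyhedral cone $\mathrm{conv}\,S'$. A linear function separating $e$ from this cone contradicts $(*)$.

So all generators of $F'$ lie in $S'$, and $Q$ vanishes on them. Being semidefinite, $Q$ vanishes on $\mathrm{span}\,F$. Take $e\in F'\setminus S'$. Then $\delta(he)\asymp h$ and $f(he)=O(h^3)$, so $\alpha\ge3$. This contradicts $\alpha\le\kappa+2<3$.

*Step 3: $\alpha\in\{1,2\}$.* We now know that $\alpha\le2$. Suppose that $\alpha<2$, and fix $p\in S$. Let $G$ be the face of $K$ on which $\langle\nabla f(p),\cdot\rangle$ is minimal; it contains $p$. Along rays from $p$ in $G$ we have $f=O(h^2)$, hence $\delta=o(h)$. Since $S$ is conic near $p$, these rays start inside $S$. Conversely, rays from $p$ that start inside $S$ start inside $G$. So $S$ and $G$ coincide near $p$.

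For $x\in K$ near $p$, let $x'$ be its projection onto $G$. Hoffman's error bound gives $\langle\nabla f(p),x-x'\rangle\gtrsim\|x-x'\|$. Therefore
$$f(x)=f(x)-f(x')=\langle\nabla f(p),x-x'\rangle+o(\|x-x'\|)\gtrsim\delta(x).$$
As $S$ is compact, $\alpha=1$. ∎

### 4.2 Gaps for constraint sets with smooth boundary

We say that $K$ has *smooth algebraic boundary* if $K=\{q\ge0\}$ for a polynomial $q$ whose gradient does not vanish on $\{q=0\}$. The choice $q=1$ gives $K=\mathbb R^n$.

**Theorem 4.2.** Let $K$ have smooth algebraic boundary.

(a) If $S$ lies in the interior of $K$ and $\alpha<4$, then $(\alpha,\kappa)=(2,1)$.

(b) If $\kappa<2$, then $(\alpha,\kappa)$ is $(1,0)$, $(2,1)$ or $(3,1)$.

*Proof.* In both parts $\alpha<4$. We work in analytic coordinates centred at a point $p\in S$; they change distances by bounded factors only. Along a feasible ray in these coordinates,
$$f(he)=O(h^4)\quad\text{implies}\quad\delta(he)=o(h).\tag{4.1}$$

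Let $p$ be an interior point of $K$. The splitting lemma gives $f=\|\xi\|^2+\varphi(\eta)$. Since $\varphi\ge0$, its cubic part vanishes, and $\varphi=O(\|\eta\|^4)$. By (4.1) and Remark 2.2, $\varphi\equiv0$. Hence $f\gtrsim\delta^2$ near $p$. The variable $\xi$ is present because $f\not\equiv0$, and Corollary 3.2 with $\psi=\xi_1$ gives $\kappa\ge1$. With Theorem 3.1, this proves (a).

Now assume $\kappa<2$, and let $p$ be a boundary point. Take $y=q$ as a coordinate and write
$$f=\|\xi\|^2+\varphi(\eta,y),\qquad Z=\{(\eta,y):\varphi=0,\ y\ge0\},\qquad\varphi_0=\varphi(\cdot,0).$$
Here $\varphi\ge0$ for $y\ge0$, and $\varphi_0=O(\|\eta\|^4)$. Points of $Z$ with $y>0$ are critical points of $\varphi$. By (4.1), for each $e$ the set $Z$ has points within $o(h)$ of $(he,0)$. So Remark 2.2 gives:
$$\text{an analytic function of }\eta\text{ that vanishes on }Z\text{ is identically zero.}\tag{4.2}$$
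If $\varphi\equiv0$, we conclude as at an interior point. Otherwise we distinguish three cases by the order of $\varphi(0,y)$ at $0$.

*Case 1: order one.* Then $Z\subset\{y=0\}$, so $\varphi_0\equiv0$ by (4.2), and $f\asymp\|\xi\|^2+y\gtrsim\delta^2$. If $\xi$ is present, then $\kappa\ge1$ as above. If not, then $f\asymp\delta$ near $p$.

*Case 2: order two.* The quadratic part of $\varphi$ is semidefinite, so it equals $cy^2$ with $c>0$. The equation $\partial_y\varphi=0$ defines an analytic function $y=r(\eta)$ with $|r|\le C\|\eta\|^2$. Points of $Z$ satisfy $y=0$ or $y=r(\eta)$. Corollary 3.2 with $\psi=y-C\|\eta\|^2$ gives $\kappa\ge1$.

We claim that $f\gtrsim\delta^2$ near $p$. The product $\varphi_0(\eta)\varphi(\eta,r(\eta))$ vanishes on $Z$, so by (4.2) one factor is identically zero. If it is $\varphi_0$, then $\varphi\gtrsim y^2$ and the claim follows. Otherwise $\varphi\asymp(y-r(\eta))^2$, and it suffices to prove that $r\ge0$ near $0$.

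Suppose that $r(\eta^0)<0$ for some arbitrarily small $\eta^0$. Let $\eta^1$ minimize $r(\eta)+4C\|\eta-\eta^0\|^2$ on a fixed small closed ball about $0$. Then $r(\eta^1)<0$ and
$$4C\|\eta^1-\eta^0\|^2\le|r(\eta^1)|\le C\|\eta^1\|^2.$$
So $\|\eta^1\|\le2\|\eta^0\|$, and $\eta^1$ is interior to the ball. The first-order condition gives $\|\nabla r(\eta^1)\|^2\lesssim|r(\eta^1)|$. Consequently $r<0$ on a ball about $\eta^1$ of radius $\asymp|r(\eta^1)|^{1/2}$, and $Z$ has no points over this ball. At the points $(0,\eta^1,0)$ we get $0<f\asymp r(\eta^1)^2\lesssim\delta^4$. This contradicts $\alpha<4$, and the claim is proved.

*Case 3: order at least three, possibly infinite.* The 2-jet of $\varphi$ vanishes. Its cubic part is nonnegative for $y\ge0$, so it equals $yQ(\eta,y)$ with $Q$ positive semidefinite. We have $Q\neq0$, since otherwise (4.1) and Remark 2.2 would give $\varphi\equiv0$. As $\kappa<2$, Corollary 3.2 with $k=3$ shows that
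$$Z\not\subset\{y\le C\|\eta\|^2\}\text{ near }0,\quad\text{for every }C.\tag{4.3}$$

We first show that $\varphi_0\equiv0$.

- Suppose that $Q(\cdot,0)\ne0$. For $e$ in the open set where $Q(e,0)>0$, we have $\partial_y\varphi>0$ within $o(h)$ of $(he,0)$. The points of $Z$ found there have $y=0$, and Remark 2.2 applies to $\varphi_0$.
- Otherwise $Q=cy^2$, and $\varphi$ is a unit times a monic cubic in $y$. Let $D(\eta)$ be its discriminant. The product $\varphi_0D$ vanishes on $Z$, so one factor is identically zero. If $D\equiv0$, the cubic is $(y-r_1)^2(y-r_2)$ with $r_1,r_2$ in the fraction field of the analytic germs. Being integral, they are analytic. Comparing cubic parts gives $r_1,r_2=O(\|\eta\|^2)$, against (4.3).

Thus $\varphi=yw$, where $w\ge0$ for $y\ge0$ and $w-Q$ has order at least three. Points of $Z$ with $y>0$ are critical for $w$, so they satisfy $\|\nabla Q\|\lesssim\|\eta\|^2+y^2$. If $\ker Q\subset\{y=0\}$, then $y\lesssim\|\nabla Q\|$, which again contradicts (4.3).

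Hence $Q(\cdot,0)$ has the same rank as $Q$. The splitting lemma gives $w=\|\zeta\|^2+w'(\eta',y)$, where $\zeta$ is present and $w'$ has order at least three. The function $yw'$ vanishes on $S$, has order at least four, and equals $f$ on $\{\xi=0,\ \zeta=0\}$. By (4.1) and Remark 2.2 it is zero. So
$$f=\|\xi\|^2+y\|\zeta\|^2,\qquad\delta\asymp\|\xi\|+\min\{y,\|\zeta\|\}.\tag{4.4}$$
The growth exponent near $p$ is therefore exactly $3$.

Let $z\in\mathrm{Sol}(K,g)$ be close to such a point $p$. The first-order condition in $\xi$ gives $\|\xi\|\lesssim\varepsilon$. If $y>0$ and $\zeta\ne0$, apply Lemma 2.1 to $g-f$ in the variables $(y,\zeta)$, keeping the others fixed. At both comparison points $f$ equals $\|\xi\|^2$, and $g$ is at least $g(z)$. Therefore $y\|\zeta\|^2\lesssim\varepsilon y\|\zeta\|$. In all cases, $\delta(z)\lesssim\varepsilon$.

*Conclusion.* Near every point of $S$, either (4.4) holds or $f\gtrsim\delta^2$. In the second case (2.1) also gives $\delta(z)\lesssim\varepsilon$. By compactness, $\kappa\le1$. If (4.4) occurs, then $\alpha=3$, and $\kappa=1$ by Theorem 3.1. Otherwise $\alpha\le2$. Then either $\kappa\ge1$, which gives $(2,1)$, or $f\asymp\delta$ near every point of $S$, which gives $(1,0)$. ∎

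**Example 4.1.** On the closed unit disc, $1-\|x\|^2$ has exponents $(1,0)$ and $\|x\|^2$ has exponents $(2,1)$. Now let
$$f(x)=(1-\|x\|^2)\,x_1^2.$$
At $(0,\pm1)$ this polynomial has the form (4.4), with $y=1-\|x\|^2$ and $\zeta=x_1$. Near the other solutions, $f\gtrsim\delta^2$. The last two paragraphs of the proof give the exponents $(3,1)$. So the solution map is upper-Lipschitz although quadratic growth fails.

**Corollary 4.1.** For an admissible problem, (1.1) with $H=1$ implies $\alpha\le3$, and this bound is attained. If $K=\mathbb R^n$, then (1.1) holds with $H=1$ if and only if $\alpha=2$.

*Proof.* Combine Theorem 3.1, Theorem 4.2(a) and Example 4.1. ∎

## 5 Sharpness of the bounds

We show that, for the three classes in the table, there are no further restrictions.

### 5.1 Convex constraint sets

**Theorem 5.1.** Every $(\alpha,\kappa)\in\Sigma$ is the pair of exponents of an admissible problem with $d=2$ and compact $K\subset\mathbb R^5$.

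*Proof.* By Lemma 2.2, it suffices to realize $(\kappa+1,\kappa)$ in $\mathbb R^2$ and $(\alpha,\max\{0,\alpha-2\})$ in $\mathbb R^3$. The rational powers below occur in inequalities between nonnegative quantities. Raising both sides to a power makes these inequalities polynomial.

(i) Let $K=\{(x,y):x\ge0,\ x^{\kappa+1}\le y\le1\}$ and $f=y+y^2$. Then $S=\{0\}$ and the growth exponent is $\kappa+1$. By Corollary 3.1, the stability order is $\kappa$.

(ii) For $1\le\alpha\le2$, let
$$K=\{(x,w,y):x\ge0,\ x^\alpha\le y,\ w^2\le y\le1\},\qquad f=y-w^2.$$
The point $(\min\{x,|w|^{2/\alpha}\},w,w^2)$ lies in $S$, so $\delta\le f^{1/\alpha}+f$. Every point of $S$ with first coordinate at least $x/2$ has $|w|\ge x/2$. Hence $\delta\ge x/2$ at $(x,0,x^\alpha)$, and the growth exponent is $\alpha$.

Every quadratic $g$ near $f$ is strictly concave in $w$. Its minimizers therefore satisfy $w^2=y$, and the stability order is $0$.

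(iii) For $\alpha>2$, put $\varphi(x)=x_1x_2(x_1+x_2)^{\alpha-2}$ on the triangle $\Delta$. Its second derivatives are bounded, so $\Psi=\varphi+L\|x\|^2$ is convex for large $L$. We use the standard lifting from d.c. programming:
$$K=\{(x,y):x\in\Delta,\ \Psi(x)\le y\le L+1\},\qquad f=y-L\|x\|^2.$$
Then $f=\varphi+(y-\Psi)$ and $\delta\asymp\min\{x_1,x_2\}+(y-\Psi)$. So the growth exponent is $\alpha$.

For small $\varepsilon$ we have $\partial_yg>0$ on $K$, so minimizers of $g$ satisfy $y=\Psi(x)$. If $x_1x_2>0$ at a minimizer, then $x$ can move both ways in the direction $(1,-1)$. The second derivative of $g(x,\Psi(x))$ in this direction is $-2(x_1+x_2)^{\alpha-2}+O(\varepsilon)$, and it must be nonnegative. Thus $\delta^{\alpha-2}\lesssim\varepsilon$. By Theorem 3.1, the stability order is $\alpha-2$. ∎

### 5.2 Polyhedral constraint sets

**Theorem 5.2.** The pairs of exponents of admissible problems on polyhedra are exactly $(1,0)$, $(2,0)$, and the pairs in $\Sigma$ with $\kappa\ge1$. Each occurs on a polytope of dimension at most six.

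*Proof.* Theorems 3.1 and 4.1 exclude all other pairs. The pair $(1,0)$ is realized by $x+x^2$ on $[0,1]$. The pair $(2,0)$ is realized by $x_1x_2$ on $\Delta$, because nearby quadratics are strictly concave in the direction $(1,-1)$.

By Lemma 2.2, it remains to realize $(\kappa+1,\kappa)$ for $\kappa\ge1$, and $(\alpha,\max\{1,\alpha-2\})$ for $\alpha\ge2$. We use the prism
$$K=\{(t,s,y):0\le t\le1,\ 0\le y\le s\le1\}$$
and integers $a\ge1$, $b\ge0$. Put $e=|s-t^a|$.

(i) Let $b/a=\kappa\ge1$ and $f=(s-t^a)^2+t^by$. Then $S=\{(t,t^a,0):0\le t\le1\}$ and $\delta\le e+y$. If $y\le2e$, then $f\gtrsim\delta^2$. Otherwise $y<2t^a$, and $f\gtrsim\delta^{1+b/a}$. So the growth exponent is at most $1+b/a$.

Lemma 3.1 with $z=(t,t^a,t^a)$ and $o=(t,t^a,1)$ shows that the stability order is at least $b/a$. By Theorem 3.1, both bounds are equalities.

(ii) Let $b/a=\alpha-2$ and $f=(s-t^a)^2+t^by(s-y)$. With $\mu=\min\{y,s-y\}$ we have $\delta\asymp e+\mu$. If $\mu\le e$, then $f\gtrsim\delta^2$. Otherwise $\mu<t^a$, and $f\gtrsim\delta^\alpha$. The points $(t,t^a,t^a/2)$ show that the growth exponent is $\alpha$.

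Consider a minimizer of $g$. If $\mu\le e$, then $\delta\lesssim\varepsilon$ by (2.1). Otherwise $0<y<s$, and the second-order condition in $y$ gives $\delta^{b/a}\lesssim t^b\lesssim\varepsilon$. So the stability order is at most $\max\{1,\alpha-2\}$. It is at least $\alpha-2$ by Theorem 3.1. It is at least $1$ by Corollary 3.2 with $\psi=s-t^a$ and $\gamma(h)=(0,h,0)$. ∎

### 5.3 Unconstrained problems

The pairs $(\kappa+1,\kappa)$ with $2<\kappa<3$ do not occur on $\mathbb R^n$, so we cannot build all examples from the two edges of the strip. We use a single family instead. Its solution set is modelled on a chain of four lines, whose junctions merge as a parameter $t$ tends to $0$. Beside the middle junction, $f$ has a near-zero. Three integers control the spacing of the junctions, the position of the near-zero, and its height.

**Theorem 5.3.** For each $n\ge7$, the pairs of exponents of admissible problems with $K=\mathbb R^n$, of arbitrary degree, are exactly $(2,1)$ and the pairs in $\Sigma$ with $\alpha\ge4$.

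*Proof.* Theorems 3.1 and 4.2(a) exclude all other pairs, and $\|x\|^2$ realizes $(2,1)$.

Let $(\alpha,\kappa)\in\Sigma$ with $\alpha\ge4$, so that $\kappa\ge2$. Choose integers $i,j,k\ge0$ with $i+j\ge1$ and
$$\frac i{i+j}=\alpha-1-\kappa,\qquad\frac{i+k}{i+j}=\frac{\alpha-2}2.$$
Then $k\ge j$, and
$$\alpha=2+\frac{2(i+k)}{i+j},\qquad\kappa=1+\frac{i+2k}{i+j}.\tag{5.1}$$

Write $x=(Y,T)$, where $Y=(w,u,v)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ and $T\in\mathbb R^{n-5}$. Let $t$ be the first coordinate of $T$. Define
$$s=t^iw,\qquad A=u_1(u_2-s),\qquad B=v_1(v_2-s),$$
$$\Phi=(A-B)^2+(u_1v_1+t^jA)^2+(u_1v_2)^2+(u_2v_1)^2+(u_2v_2)^2+(t^kA)^2,$$
$$f=\Phi+(\|Y\|^2-1)^2+(\|T\|^2-1)^2+(\|x\|^2-2)^{2l},$$
where $4l>\deg\Phi$. The leading form of $f$ is $\|x\|^{4l}$, so the problem is regular. Put
$$M=\{\|Y\|=\|T\|=1\},\qquad N=|A|+|B|+\|u\|\|v\|,\qquad S_0=\{x\in M:N=0\}.$$
The set $S_0$ is nonempty, and $f$ vanishes on it. Until we know that $S=S_0$, the symbol $\delta$ denotes the distance to $S_0$.

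*Step 1. Every $P\in\mathbb R_{4l}[x]$ that is nonnegative on $S_0$ satisfies*
$$-P(x)\lesssim\|P\|\,N(x)\quad\text{on }M.\tag{5.2}$$

Let $\chi\ge0$ be a smooth function with compact support in $(0,\infty)$ and $\chi(1)=1$. Fix $w$ and a unit vector $T$, and put
$$\tilde P(u,v)=\chi(\|Y\|)\,P(Y/\|Y\|,T).$$
Its Hessian is bounded by some $L\lesssim\|P\|$. Since $N$ is homogeneous in $Y$, we have $\tilde P\ge0$ wherever $N=0$.

Lemma 2.1 in the variables $(u_1,u_2-s)$ gives $\tilde P(u,0)\ge-L|u_1(u_2-s)|$, and likewise for $\tilde P(0,v)$. For $u,v\ne0$, apply the lemma again with $(a,b)=(u,v)$:
$$\tilde P(u,v)\ge-L\Big(|u_1|\,\Big|\frac{u_2}\lambda-s\Big|+|v_1|\,\Big|\frac{v_2}{1-\lambda}-s\Big|+\|u\|\|v\|\Big)\ge-3LN.$$
The last inequality uses $|u_2/\lambda-u_2|\le\|v\|$ and $|v_2/(1-\lambda)-v_2|\le\|u\|$. This proves (5.2).

Taking $P=\|\cdot-x\|^2-\delta(x)^2$, and using that $N$ is locally Lipschitz, we obtain
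$$\delta^2\lesssim N\lesssim\delta\quad\text{on }M.\tag{5.3}$$

*Step 2. On $M$ one has*
$$\Phi\gtrsim\delta^\alpha\qquad\text{and}\qquad\Phi\gtrsim N\delta^\kappa.\tag{5.4}$$

Put $E=\sqrt\Phi$. The first five squares in $\Phi$ give $N\lesssim E+|A|$. If $|A|\le10E$, then $\Phi\gtrsim N^2$, and (5.4) follows from (5.3) because $\alpha\ge4$ and $\kappa\ge2$.

Assume that $|A|>10E$. Then $0.9|A|\le|B|\le1.1|A|$ and $u_1v_1\ne0$. The bounds $|u_1v_2|\le E$ and $|u_2v_1|\le E$ give
$$|v_2|\le|u_2-s|/9,\qquad|u_2|\le|v_2-s|/9.$$
Hence $|u_2|,|v_2|\le|s|/8$ and $s\ne0$. With $\mu=|u_1|$ we get
$$|v_1|\asymp\mu,\qquad N\asymp|A|\asymp|s|\mu.\tag{5.5}$$

Set $u_1$, $v_1$ and the smaller in modulus of $u_2,v_2$ equal to zero, and normalize $Y$. This produces a point of $S_0$. As $|u_2v_2|\le E$, we obtain $\delta\lesssim\mu+\sqrt E$. The second square in $\Phi$ gives
$$\mu^2\le C_0\big(|t|^j|s|\mu+E\big)$$
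for a constant $C_0$. There are two possibilities.

Suppose first that $\mu^2\le2C_0E$. Then $\delta^2\lesssim E$, which gives the first bound in (5.4). By (5.5) and the last square in $\Phi$, we have $N\lesssim|t|^i\sqrt E$ and $|t|^kN\lesssim E$. So
$$N^{i+k}\lesssim E^{k/2}(|t|^kN)^i\lesssim E^{i+k/2}.$$
It follows that
$$\frac{\Phi}{N}\gtrsim E^{(i+3k/2)/(i+k)}\gtrsim\delta^{1+(i+2k)/(i+k)}\gtrsim\delta^\kappa,$$
where the last step uses $k\ge j$ and (5.1).

Suppose next that $\mu^2>2C_0E$. Then $\delta\lesssim\mu\lesssim|t|^{i+j}|w|$. Since $|w|\le1$, we have $\mu^{r/(i+j)}\lesssim|t|^r|w|$ for each fixed $r\ge i+j$. The last square in $\Phi$, (5.5) and (5.1) now give
$$E\gtrsim|t|^{i+k}|w|\mu\gtrsim\mu^{\alpha/2},\qquad\frac\Phi N\gtrsim|t|^{i+2k}|w|\mu\gtrsim\mu^\kappa.$$
This proves (5.4). In particular, $S=S_0$.

*Step 3. The exponents of $f$ are at most $\alpha$ and $\kappa$.*

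For $x$ near $M$, let $\hat x=(Y/\|Y\|,T/\|T\|)$ and $\rho=\|x-\hat x\|$. As $\sqrt\Phi$ is locally Lipschitz,
$$f(x)\gtrsim\Phi(\hat x)+\rho^2,\qquad\delta(x)\le\delta(\hat x)+\rho.$$
So $f\gtrsim\delta^\alpha$ near $S$ by (5.4).

Let $x\in\mathrm{Sol}(\mathbb R^n,g)$ with $\varepsilon$ small, and put $P=g-f-\min_S(g-f)$. Then $P\ge0$ on $S$, $\|P\|\lesssim\varepsilon$, and $f(x)\le-P(x)$. By (5.2),
$$\Phi(\hat x)+\rho^2\lesssim\varepsilon\big(N(\hat x)+\rho\big).$$
If $N(\hat x)\le\rho$, then $\rho\lesssim\varepsilon$, and (5.3) gives $\delta(x)^2\lesssim\varepsilon$. If $\rho<N(\hat x)$, then (5.4) gives $\delta(\hat x)^\kappa\lesssim\varepsilon$, and (5.3) gives $\delta(x)\lesssim\delta(\hat x)$. In both cases $\delta(x)^\kappa\lesssim\varepsilon$.

*Step 4. The exponents of $f$ are at least $\alpha$ and $\kappa$.*

For small $t>0$, choose $z\in M$ with this value of $t$ and
$$w>0,\qquad u_2=v_2=0,\qquad u_1=v_1=t^js.$$
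This is possible because $n-5\ge2$, and $w\to1$ as $t\to0$. At $z$ we have $A=B=-t^js^2$, and only the last square in $\Phi$ is nonzero. Since $u_1v_1=0$ on $S$,
$$f(z)\asymp t^{4i+2j+2k},\qquad\delta(z)\asymp t^{i+j}.$$
By (5.1), the growth exponent is at least $\alpha$.

Let $2L$ bound $\|\nabla^2A\|$ on a ball containing $M$, and put $o=z-\nabla A(z)/(2L)$. Direct differentiation gives $\|z-o\|\asymp t^i$. For $x\in S$, Taylor's formula yields
$$0=A(x)\le A(z)+L\big(\|x-o\|^2-\|z-o\|^2\big).$$
Hence $\delta(o)^2-\|z-o\|^2\gtrsim t^{2i+j}$. Also $\delta(o)\le\|z-o\|+\delta(z)$. It follows that
$$\delta(o)\asymp t^i,\qquad\delta(o)-\|z-o\|\gtrsim t^{i+j}.$$
If $\kappa'$ denotes the stability order of $f$, then Lemma 3.1 gives
$$t^{4i+2j+2k}\gtrsim t^{i+(i+j)(\kappa'+1)}.$$
So $\kappa'\ge1+(i+2k)/(i+j)=\kappa$. ∎

**Corollary 5.1.** For admissible problems on sets with smooth algebraic boundary, in arbitrary dimension and degree, the best exponents in (1.1) are exactly $\infty$, $1$, and the rational numbers in $(0,1/2]$. All of them occur on Euclidean balls.

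*Proof.* Theorem 4.2(b) excludes the other values, and Example 4.1 provides $\infty$ and $1$. For rational $\kappa\ge2$, take a polynomial from Theorem 5.3 with exponents $(\kappa+2,\kappa)$. Restrict it to a closed ball containing the solutions of all nearby problems. This does not change their solution sets. ∎

## Perspectives

For sets with smooth algebraic boundary, we have not determined which pairs with $\kappa\ge2$ and $\alpha<4$ occur. We do not know the least dimension in which Theorem 5.3 holds. Our constructions use objectives or constraints of unbounded degree. For fixed dimension and degrees, Theorem 3.1 reduces the worst value of $\kappa$ to the worst growth exponent, up to an additive error of one.
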